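\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bool}{\mathbf{Bool}}
\newcommand{\sett}{\mathbf{Set}}
\newcommand{\pt}{\mathbf{Point}}
\newcommand{\lft}{\mathbf{Left}}
\newcommand{\rgt}{\mathbf{Right}}
\newcommand{\carrier}{\mathbf{Carrier}}
\newcommand{\bij}{\mathbf{Bijection}}
\newcommand{\The}{\mathbf{The}}
\newcommand{\cyc}{\mathbf{Cycle}}
\newcommand{\aut}{\mathrm{Aut}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\HOD}{\mathrm{HOD}}
\newcommand{\Z}{\mathbb{Z}}

\title{The Converse of Voldemort's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In McAllester's set-theoretic type theory, a type without a canonical element has no element named by an expression. We determine when the converse holds for standard types, those built in the usual way from set variables and $\bool$. A set type has a name exactly when canonical elements can be selected invariantly by a formula of set theory. The converse holds for all set types exactly when the underlying universe satisfies $V=\HOD$. The same is true for classes, where a canonical element must split the automorphisms of the context and have size bounded by a fixed tower of exponentials.

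For classes, set-theoretic definability need not give a name. Assuming the consistency of an inaccessible cardinal, we construct a universe in which a four-element structure over a pair of sets of reals is canonical and definable but has no name. The number four is optimal. The same structure shows that McAllester's proposed rules for definite descriptions up to isomorphism are inconsistent with his proof system under classical logic.
\end{abstract}

\section{Introduction}

The type theory of McAllester \cite{M} is designed so that every well-formed expression respects isomorphism. One consequence, which he calls Voldemort's theorem, is that expressions can only name canonical things. No expression picks a point on a circle or a basis of a vector space. Here we ask whether symmetry is the only reason that something cannot be named.

{\bf Canonical Elements.} An interpretation of a context has a group of automorphisms. An element of a set type is canonical if this group fixes it. An element of a class has carrier sets of its own, and we call it canonical if the action of the group can be extended to these sets so as to preserve the structure. Our main example is the class
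$$\cyc[\alpha]\;\equiv\;S_{(\beta,(s,c))\;:\;\Sigma_{\beta:\sett}\,(\beta\to\beta)\times(\beta\to\alpha)}\;\Phi$$
where $\alpha$ has two elements and $\Phi$ says that $\beta$ has four elements, that $s$ permutes them cyclically, and that $c(s(y))\neq c(y)$ for all $y$. We call its members four-cycles over $\alpha$. They are all isomorphic. But if $\alpha$ is an abstract set then none is canonical, because the exchange of the two elements of $\alpha$ lifts only to $s$ and $s^3$, which have order four.

{\bf The Converse.} A named element is canonical, and it is also small: its size is bounded by a fixed tower of exponentials in the size of the context. Theorem~\ref{thm:hod} shows that these conditions are sufficient if and only if the Grothendieck universe of the semantics satisfies $V=\HOD$, the axiom that every set is ordinal definable. A single instance, with a first order specification, already implies the axiom. So does the corresponding converse for cryptomorphism. For finite contexts no axiom is needed.

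{\bf Definable Versus Nameable.} One might expect that a small canonical object lacks a name only when set theory cannot define it either. This is true for set types (theorem~\ref{thm:sets}) and for structures with at most three elements (theorem~\ref{thm:three}). Our main example, theorem~\ref{thm:four}, shows that it can fail at four. We construct a universe in which one formula of set theory assigns a four-cycle to every unordered pair of sets of reals, while no expression of the type theory does so. For one of these pairs, every four-cycle definable from the pair has rank at least $\omega+\omega$. The values of expressions have finite depth over the context and cannot reach that far.

{\bf Definite Descriptions.} The last section of \cite{M} proposes rules for an operator $\The(\sigma,u)$ that selects a representative of the isomorphism class of $u$, and leaves open its semantics when $\sigma$ has free variables. Theorem~\ref{thm:the} uses four-cycles to derive a contradiction from these rules inside the proof system.

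{\bf Naturality and Definability.} L\"auchli \cite{Lauchli} proved an early converse of this kind, deriving intuitionistic provability from the existence of invariant elements. When there is no symmetry, the role of $V=\HOD$ is the familiar one of giving definable elements to definable sets; see \cite{DH}. The closest work is that of Hodges and Shelah \cite{HS1,HS2}. The splitting condition and the use of non-split extensions as obstructions are theirs, as is the device of making a structure rigid with the membership relation. They give a model in which a natural construction has no set-theoretic definition. Saarinen, V\"a\"an\"anen and Woodin \cite{SVW} give a definable isomorphism class with no member in $\HOD$, and Groszek and Laver \cite{GL} give a definable pair with no definable member. In theorem~\ref{thm:four} a definable copy does exist, and the lower bound is on its rank. We know of no earlier result of that form. Its proof combines a forcing construction with Popa's cocycle superrigidity theorem \cite{Popa}.

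\section{Sorts and Canonical Elements}

We use the language and semantics of \cite{M}, including the $\carrier$ expressions of its figure~5, and cite its numbered properties by their numbers. We read two definitions in the evidently intended way: members of $\bij[u,v]$ are onto as well as one-to-one, and the body of a lambda expression may be an element of a set. The universe $U$ is $V_\kappa$ with $\kappa$ inaccessible, and tags are natural numbers. \emph{Definable} means first order definable over $(U,\in)$, without parameters unless we mention them.

We write $e(\rho)$ for the value of $e$ under the variable interpretation $\rho$. For each fixed $e$ the semantic clauses make $\rho\mapsto e(\rho)$ definable. A \emph{name} for a class $\sigma$ in context $\Gamma$ is any expression $e$ with $\Gamma\models e:\sigma$.

Recall that values are built from Booleans and points $\pt(i,j)$ by forming pairs, functions and sets, to a finite depth described by a template. They form a groupoid with operations $\lft$, $\rgt$, inverse and composition. The maps $\lft$ and $\rgt$ are one-to-one on each set value. The abstraction $x@\mathcal T$ turns parts of $x$ into points, as directed by the template $\mathcal T$. Evaluation commutes with the groupoid operations (11.4) and is monotone under abstraction (11.5). A template for $e(\rho)$ is determined by $e$ and a template for $\rho$ (11.6).

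{\bf Flat Contexts.} After projections are cancelled against explicit pairs, a class expression is $\sett$, a pair type, a subtype, or an expression that always denotes a set value. A declaration of a pair type unpacks into two declarations. A declaration of a subtype unpacks into a declaration and an assumption. We can therefore take every context to be a list of \emph{sorts} $\alpha:\sett$, \emph{elements} $x:\tau$ with $\tau$ set-valued, and assumptions. This is a variant of the signature-axiom form of \cite{M21}. A class $\sigma$ in context $\Gamma$ unpacks in the same way into a list $\Delta$. We identify the pairs $(\rho,x)$, for $x\in\sigma(\rho)$, with the interpretations of $\Gamma;\Delta$, and so speak of the sorts of $x$. We write $|\rho|$ and $|x|$ for the sum of the cardinalities of the sorts.

Let $\eta$ assign $\mathbf{SetOf}(\pt)$ to each sort of $\Gamma$, and assign to each element the template given by (11.6) for the members of its type. We write $\bar\rho$ for $\rho@\eta$. We call $\rho$ \emph{abstract} if $\bar\rho=\rho$, an \emph{identity} if $\lft(\rho)=\rho$, and \emph{plain} if it is both.

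\begin{lemma}\label{lem:lift}
Let $\theta$ be $\lft$, $\rgt$ or $\rho\mapsto\bar\rho$. Then $\theta$ maps interpretations of $\Gamma$ to interpretations of $\Gamma$ and preserves the values of Boolean expressions. Given $\rho$ and, for each sort $\alpha$, a set value $b_\alpha$ with $\theta(b_\alpha)=\theta(\rho(\alpha))$, there is a unique interpretation $\rho'$ with sorts $b_\alpha$ and $\theta(\rho')=\theta(\rho)$.
\end{lemma}

\begin{proof}
We use induction on $\Gamma$. By (11.4) or (11.5), $\theta$ preserves Boolean values. For set-valued $\tau$ it also induces a bijection from $\tau(\rho)$ to $\tau(\theta(\rho))$. For $\lft$ and $\rgt$ this is (11.4) and the bijectivity of set values. For abstraction it is (11.5), (11.6) and the lemma in section~5 of \cite{M} that abstraction is one-to-one on a set value. So $\theta(\rho)$ satisfies each further declaration or assumption. To extend $\rho'$ to a sort we take $b_\alpha$. To extend it to $x:\tau$ we must take the unique member of $\tau(\rho')$ with the required image. Assumptions hold at $\rho'$ because they hold at $\theta(\rho')$.
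\end{proof}

\begin{lemma}\label{lem:points}
If $e(\rho)$ is a value then every point in it occurs in $\rho$.
\end{lemma}

\begin{proof}
We prove this by induction on $e$, for all values obtained from $e(\rho)$ by projections. Truth values contain no points. The claim is immediate for variables, $\bool$, pairs, projections, applications, lambda expressions and function types. A $\carrier$ expression denotes a function between two sets to which the induction hypothesis applies.

Suppose that a pair type or subtype $\sigma$ denotes a value, and let $x\in\sigma(\rho)$. Then the sorts of $x$ are empty. Otherwise $x@\sigma(\rho)$ would have a nonempty set of points as a sort, and by varying the right indexes of those points we would get $\kappa$ members of $\sigma(\rho)$ from lemma~\ref{lem:lift}. Each remaining component of $x$ belongs to the value of a set-valued subexpression, under $\rho$ extended by the earlier components. The induction hypothesis applies to these in turn.
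\end{proof}

{\bf Transport.} A \emph{set type} is an expression built from the sorts of the context and $\bool$ by $\Sigma$, $\Pi$ and $S$, with arbitrary Boolean expressions in the subtypes. A context or class is \emph{standard} if the elements in its flat form are declared with set types. From now on the contexts and classes to be named are standard. Names themselves are unrestricted.

Let $\rho$ be an identity and let $f$ be a family of bijections from the sorts of $\rho$ onto identity set values. We extend $f$ to the members of set types by fixing Booleans and acting componentwise on pairs and on input-output pairs. We write $f\cdot\rho$ for the result of applying this to $\rho$. The \emph{graph} of a bijection between sets of identity points is the set of all $\pt(i,j)$ such that $\pt(i,i)$ is mapped to $\pt(j,j)$.

\begin{lemma}\label{lem:transport}
The assignment $f\cdot\rho$ is an interpretation of $\Gamma$, and it gives Boolean expressions the same values as $\rho$. If both are plain, there is a unique interpretation $\mu_f$ with $\lft(\mu_f)=\rho$ whose sorts are the graphs of $f$, and $\rgt(\mu_f)=f\cdot\rho$.
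\end{lemma}

\begin{proof}
In the plain case lemma~\ref{lem:lift} gives $\mu_f$. Since $\lft$ and $\rgt$ act componentwise, $\rgt(\mu_f)$ is $f\cdot\rho$. In general we pass to $\bar\rho$, apply the plain case to the induced bijections of point sets, and undo the abstraction of the target sorts by lemma~\ref{lem:lift}. Each step acts componentwise and preserves Boolean values.
\end{proof}

We call $f$ an isomorphism from $\rho$ to $f\cdot\rho$, and write $\aut(\rho)$ for the group of all $f$ with $f\cdot\rho=\rho$. Put $\beth_0(n)=n$ and $\beth_{k+1}(n)=2^{\beth_k(n)}$ for finite or infinite $n$.

\begin{definition}
For plain $(\rho,x)$ we call $x$ \emph{canonical} if the restriction map $\aut(\rho,x)\to\aut(\rho)$ has a right inverse that is a homomorphism. A class \emph{has small canonical elements} if, for some finite $k$, every plain $\rho$ has a canonical $x$ with $|x|\le\beth_k(|\rho|)$.

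A \emph{construction} for $\sigma$ extends each plain $\rho$ to a plain $(\rho,x_\rho)$, and extends each isomorphism $f:\rho\to\rho'$ to an isomorphism $(f,\hat f):(\rho,x_\rho)\to(\rho',x_{\rho'})$, in a way that respects composition.
\end{definition}

The elements $x_\rho$ of a construction are canonical. A set type has no sorts of its own. Its canonical elements are the fixed points of $\aut(\rho)$, and a construction for it is just a selection that commutes with transport.

\begin{theorem}[Voldemort's theorem]\label{thm:vold}
A class with a name has a definable construction and has small canonical elements.
\end{theorem}

\begin{proof}
Let $e$ be a name. For abstract $\mu$ let $E(\mu)$ be the abstraction of $(\mu,e(\mu))$. By (11.4), (8.10) and (8.11), $E$ commutes with the groupoid operations. For plain $\rho$ define $x_\rho$ by $E(\rho)=(\rho,x_\rho)$. The sorts of $E(\mu_f)$ are the graphs of an isomorphism $(f,\hat f)$. The composition of $\mu_f$ and $\mu_g$ is $\mu_{gf}$ by uniqueness, so this is a construction, and it is definable. By lemma~\ref{lem:points}, $e(\rho)$ is built from at most $|\rho|$ points. By (11.6) its template is the same for all plain $\rho$. This gives the bound $\beth_k(|\rho|)$.
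\end{proof}

The size condition is not redundant. In the context of a finite set $\alpha$, the class of sets of cardinality $\beth_{|\alpha|}(0)$ has canonical elements and no name.

\section{Names}

We first show that Boolean expressions can state every invariant property. The coding of sets by well-founded relations is the one used to compare material and structural set theory \cite{Mitchell,Osius}.

\begin{lemma}\label{lem:bool}
Let $\varphi$ be a definable property of the plain interpretations of $\Gamma$ that is invariant under isomorphism. Some Boolean expression agrees with $\varphi$ on all plain interpretations.
\end{lemma}

\begin{proof}
A code is a triple $(M,E,m)$ where $E$ is a well-founded extensional relation on a set $M$ and $m\in M$. It stands for the image of $m$ under the Mostowski collapse. Function types contain all functions, so the codes are the members of a class expression. They stand for exactly the elements of $U$. Two codes stand for the same set when some isomorphism between downward closed subsets matches their distinguished elements, and membership reduces to equality. Quantification over codes therefore translates every formula about $(U,\in)$ into a Boolean expression.

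Suppose we are given $(M,E)$ and, for each sort $\alpha$ of $\Gamma$, an injection $j_\alpha:\alpha\to M$ whose values stand for identity points. For a set type $\tau$ we define a Boolean expression ``$m$ copies $x$'', with $m:M$ and $x:\tau$, by recursion on $\tau$.
\begin{itemize}
\item For a sort $\alpha$ it says $m=j_\alpha(x)$. For $\bool$ it says that $m$ stands for the truth value $x$.
\item For a pair type it says that $m$ stands for a pair whose components copy $\pi_1(x)$ and $\pi_2(x)$.
\item For $\Pi_{y:\tau_1}\tau_2$ it says that $m$ stands for the function value whose input-output pairs are the copies of $y\mapsto x(y)$ for $y:\tau_1$, and that all these copies exist.
\item For a subtype it is the expression for the underlying type.
\end{itemize}
The required expression says that there exist $M$, $E$, injections $j_\alpha$ and a member of $M$ that stands for an assignment satisfying $\varphi$. This assignment must give each sort the set value determined by the range of $j_\alpha$, and each element a copy of that element. At a plain $\rho$ the assignments obtained in this way are exactly the plain $f\cdot\rho$. The result follows from invariance.
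\end{proof}

The language has no operator for unique choice, but $\carrier$ supplies one. For $f:\bij[u,v]$ we define
$$f^{-1}\;\equiv\;\carrier(u,v,f,(\lambda\,\alpha:\sett\;\;\alpha\to u))(\lambda\,x:u\;\;x).$$
The carrier rule for function types gives $f^{-1}(f(a))\doteq a$. If $u$ always has exactly one element, then the constant function $f$ is a bijection from $u$ to $S_{P:\bool}\,P$, and $f^{-1}(\mathbf{True})$ is a name for $u$.

\begin{theorem}\label{thm:sets}
A set type has a name if and only if it has a definable construction.
\end{theorem}

\begin{proof}
One direction is theorem~\ref{thm:vold}. Given a definable construction for $\tau$, apply lemma~\ref{lem:bool} in the context $\Gamma;x:\tau$ to the property $x=x_\rho$, and call the result $\Phi[x]$. The Boolean expression saying that $S_{x:\tau}\,\Phi[x]$ has exactly one element is true at plain interpretations. By lemma~\ref{lem:lift} it is true at all interpretations. So this subtype has a name.
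\end{proof}

To reduce classes to set types we confine their sorts to a set type $B$. In the flat form of $\sigma$ we replace each declaration $\beta:\sett$ by $P_\beta:B\to\bool$, and each later occurrence of $\beta$ by $S_{b:B}\,P_\beta(b)$. Packing the list again gives a set type $\sigma^B$. Its members correspond, by an expression, to the members of $\sigma$ whose sorts are subsets of $B$. A name for $\sigma^B$ therefore gives a name for $\sigma$.

Let $\Gamma_1$ declare a set $\alpha$, an extensional relation $E$ on $\alpha$ and a nonempty predicate $X$ on $\alpha$. Let $\tau_1$ be the type of nonempty predicates $P$ on $\alpha$ such that either $P$ is a one-element subset of $X$, or every member of $P$ has an $E$-predecessor in $P$. All of these conditions are first order.

\begin{theorem}\label{thm:hod}
The following are equivalent, where all contexts and classes are standard.
\begin{itemize}
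\item[(a)] $U$ satisfies $V=\HOD$.
\item[(b)] Every class with small canonical elements has a name.
\item[(c)] The type $\tau_1$, which has canonical elements, has a name in $\Gamma_1$.
\item[(d)] Statement (b) holds for classes whose members over each plain $\rho$ are all isomorphic over $\rho$.
\item[(e)] Set types $\tau$ and $\tau'$ are cryptomorphic whenever $\tau(\rho)$ and $\tau'(\rho)$ are isomorphic $\aut(\rho)$-sets for all plain $\rho$.
\end{itemize}
For contexts in which every sort is finite, (b) and (e) hold in every universe.
\end{theorem}

\begin{proof}
{\em (a) implies (b).} By (a) there is a definable well-ordering of $U$. First let $\tau$ be a set type with canonical elements. Given a plain $\rho$, take the least plain $\rho_0$ isomorphic to $\rho$ and the least canonical $x_0\in\tau(\rho_0)$. Let $x_\rho$ be the transport of $x_0$ along an isomorphism from $\rho_0$ to $\rho$. Since $x_0$ is canonical, the choice of isomorphism does not matter. This is a definable construction, and theorem~\ref{thm:sets} gives a name. If the sorts are finite we can take $\rho_0$ and $x_0$ in $V_\omega$, which has a definable well-ordering without (a).

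Now let $\sigma$ have small canonical elements with bound $\beth_k$. Let $A_0$ be the product of $\bool$ and the types $\alpha\to\bool$ for the sorts $\alpha$ of $\Gamma$. Let $A_{n+1}$ be $A_n\to\bool$, and put
$$B\;\equiv\;\big((A_0\times A_0\to\bool)\to\bool\big)\times\big((A_k\times A_k\to\bool)\to\bool\big).$$
Fix a plain $\rho$ and put $G=\aut(\rho)$. The group $G$ acts faithfully on $A_0(\rho)$, so a well-ordering $w$ of that set has trivial stabilizer. Hence $gH\mapsto gH\cdot w$ embeds any coset space $G/H$ in the first factor of $B(\rho)$. The second factor has at least $\beth_k(|\rho|)$ fixed points, namely the isomorphism classes of well-orderings of subsets of $A_k(\rho)$. Using one of them for each orbit, we can embed any $G$-set of size at most $\beth_k(|\rho|)$ in $B(\rho)$.

The splitting makes each sort of a small canonical $x$ into such a $G$-set. Transport $x$ along the embeddings, using lemma~\ref{lem:transport}. The result has subsets of $B(\rho)$ as its sorts and is preserved by the action of $G$. So $\sigma^B$ has canonical elements, and hence a name.

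{\em (b) implies (c), (d) and (e).} If $E$ is well-founded then an interpretation of $\Gamma_1$ has no nontrivial automorphism, and any one-element subset of $X$ is canonical. Otherwise the union of all sets without an $E$-minimal member is canonical. This gives (c). Statement (d) is a special case of (b). For (e) we apply (b) to the set type of pairs of mutually inverse functions between $\tau$ and $\tau'$. This argument stays in the same context, so it also covers the finite case.

{\em (c) implies (a).} For nonempty $X\in U$, interpret $\alpha$ and $E$ by the transitive closure of $X$ with its membership relation, writing each member $i$ as $\pt(i,i)$. The value of a name for $\tau_1$ must then be a one-element subset of $X$. This is a definable choice function on $U$. It gives each $V_\xi$, for $\xi<\kappa$, a well-ordering definable from $\xi$.

{\em (d) implies (a).} Extend $\Gamma_1$ by a two-element set $\gamma$ and the assumptions that $E$ is well-founded and $\alpha$ is infinite. The only nontrivial automorphism exchanges the members of $\gamma$. Consider the class of trees whose edges are colored by $X$, with exactly one edge of each color at each vertex, and whose vertices are properly colored by $\gamma$. Any matching of two vertices of equal color extends to an isomorphism between two such trees. They have at most $|\alpha|$ vertices, and reflection in an edge provides a splitting.

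By (d) and theorem~\ref{thm:vold} the class has a definable construction. The construction lifts the exchange of $\gamma$ to an involution of the tree with no fixed vertex. Such an involution reverses exactly one edge, the middle edge of the path from any vertex to its image. The color of this edge is a definable choice of a member of $X$. We conclude as before, adding $\omega$ to the transitive closure.

{\em (e) implies (a).} Let the context declare a well-ordered set $\alpha$, and let $\tau$ be $\alpha\to\bool$. Let $\tau'$ be the type of isomorphism classes of well-orderings of those subsets of $\tau$ that have smaller cardinality than $\tau$. Its members correspond to the ordinals below $2^{|\alpha|}$. The automorphism group is trivial and the two types have equal size, so (e) applies. This gives a definable well-ordering of the power set of each ordinal. Every set is coded by a set of ordinals, so every set is ordinal definable.
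\end{proof}

\section{The Four-Cycle}

We now ask whether theorem~\ref{thm:sets} extends to small members of classes, with no assumption on $U$.

\begin{theorem}\label{thm:three}
If a standard class has a definable construction with $|x_\rho|\le3$ for all $\rho$, then it has a name.
\end{theorem}

\begin{proof}
Let $F$ be $\bool\times\bool$, with its elements in a fixed order, and let $[n]$ be the set of its first $n$ elements. Fix a plain $\rho$. Let $n_i$ be the sizes of the sorts of $x_\rho$, and let $G$ be the product of the symmetric groups on the sets $[n_i]$. Then $G$ is trivial, $S_2$ or $S_3$. In each of these groups, every subgroup has a complement in its normalizer.

Let $Z\subseteq\sigma^F(\rho)$ be the set of transports of $x_\rho$ onto the sorts $[n_i]$, over the identity of $\rho$. The group $G$ acts transitively on $Z$. In a fixed list of the subgroups of $G$, let $N$ be the first stabilizer of a member of $Z$, and let $K$ be the first complement of $N$ in its normalizer. Then $K$ acts freely and transitively on the set $Z_0$ of members of $Z$ with stabilizer $N$.

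Let $B$ be $\sigma^F\times F\to\bool$. For $z\in Z_0$ the maps
$$\iota_z(j)=\{(k\cdot z,\;k_i(j)):k\in K\},\qquad j\in[n_i],$$
inject the sorts of $z$ into $B(\rho)$. Transporting $z$ along them gives a member $y_\rho$ of $\sigma^B(\rho)$. It does not depend on $z$, because $\iota_{k\cdot z}\circ k=\iota_z$. An isomorphism of contexts carries $Z$ to the corresponding set and commutes with $G$, so it also carries $Z_0$ and $y_\rho$ to their counterparts. Thus $y_\rho$ is a definable construction for $\sigma^B$, and theorem~\ref{thm:sets} applies.
\end{proof}

Let $\Gamma_2$ declare a set $\mathcal N$ with a zero and a successor satisfying the second order Peano axioms, and a predicate $D$ on $(\mathcal N\to\bool)\to\bool$ that holds of exactly two elements. We also write $D$ for the corresponding subtype. A plain interpretation of $\Gamma_2$ is isomorphic, in a unique way, to one with $\mathcal N=\{\pt(n,n):n\in\omega\}$ and the usual zero and successor. So it amounts to an unordered pair of sets of reals, and every four-cycle over $D$ is canonical.

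\begin{theorem}\label{thm:four}
If ZFC is consistent with an inaccessible cardinal, then it is consistent that there is a Grothendieck universe in which $\cyc[D]$ has a definable construction but has no name in $\Gamma_2$.
\end{theorem}

We force over a ground model $L$ in which $\kappa$ is inaccessible. To avoid a clash of words we refer to the names of forcing as \emph{terms}. Let $\Lambda$ be $\mathrm{SL}_3(\Z)$. We identify the reals with $2^{\Lambda\times\omega}$, under the product measure, through a recursive bijection of $\omega$ with $\Lambda\times\omega$. The group $\Lambda$ acts by shifting the first coordinate, and the involution $\theta$ flips every bit. Together they give an action of $A=\Lambda\times\{1,\theta\}$. For $r$ random over $L$ put
$$D(r)=\{\Lambda r,\;\Lambda\theta r\}.$$
The two orbits are distinct, and $D(ar)=D(r)$ for $a\in A$. The appendix constructs a model $\mathcal M$ with the properties in figure~\ref{fig:model}. We assume these properties for the rest of this section.

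\begin{figure}[t]
\begin{framed}
\begin{itemize}
\item[(M1)] $\kappa$ is inaccessible in $\mathcal M$, the real $r\in\mathcal M$ is random over $L$, and $V_{\omega+\omega}$ is the same in $\mathcal M$ and $L[r]$.
\item[(M2)] There is a definable oriented tree $Y$ with a definable labeling $\ell:Y\to Ar$ of its vertices. Here an oriented tree is a nonempty connected acyclic graph with one direction chosen on each edge.
\item[(M3)] Suppose that $C\in V_{\omega+\omega}$ is definable from the parameter $D(r)$. Then there are a term $\dot C$ for random forcing and a Borel set $p$ of positive measure, both given in $L$, with $r\in p$ and $\dot C^{\,r}=C$, such that
$$\dot C^{\,ar'}=\dot C^{\,r'}$$
whenever $r'$ is random over $L$, $a\in A$, and $r',ar'\in p$.
\end{itemize}
\end{framed}
\caption{{\bf Properties of the Model.} Definability is over $U=V_\kappa^{\mathcal M}$.}
\label{fig:model}
\end{figure}

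We use the following case of Popa's theorem \cite{Popa}. If $\Lambda$ is a countably infinite group with property (T), then every measurable cocycle of the Bernoulli action on $[0,1]^\Lambda$ with values in a countable group is cohomologous to a homomorphism. Our $\Lambda$ has property (T), and it is perfect, so it has no nontrivial homomorphism to $\Z/4$. Its action on the reals is the Bernoulli action and is ergodic.

\begin{lemma}\label{lem:popa}
In $\mathcal M$, no four-cycle over $D(r)$ that lies in $V_{\omega+\omega}$ is definable from $D(r)$.
\end{lemma}

\begin{proof}
Otherwise take $\dot C$ and $p$ from (M3), and shrink $p$ so that it forces $\dot C$ to be a four-cycle over $D(\dot r)$. By ergodicity every random real $x$ has a translate in $p$, and all such translates give $\dot C$ the same value. We may therefore assume that $\dot C^{\,x}=(\beta,(s,c))$ is a four-cycle over $D(x)$ for every random $x$, and that it depends only on the orbit $Ax$.

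Choose a term $\dot y$ for a member of $\beta$, and define $w(a,x)\in\Z/4$ by
$$\dot y^{\,ax}=s^{w(a,x)}(\dot y^{\,x}).$$
A term for a member of $\Z/4$ is given by a measurable function in $L$. We have $w(ab,x)=w(a,bx)+w(b,x)$ for all random $x$, and hence almost everywhere. By Popa's theorem, applied in $L$, there is a measurable $v$ with $w(g,x)=v(gx)-v(x)$ for $g\in\Lambda$. Replacing $\dot y^{\,x}$ by $s^{-v(x)}(\dot y^{\,x})$, we get $\dot y^{\,gx}=\dot y^{\,x}$ for $g\in\Lambda$.

Since $\theta$ commutes with $\Lambda$, the new function $w(\theta,x)$ is $\Lambda$-invariant. So it is almost everywhere a constant $j$, and $\theta^2=1$ gives $2j=0$. The truth value of $c(\dot y^{\,x})=\Lambda x$ is also $\Lambda$-invariant and hence constant. As $\Lambda\theta x\neq\Lambda x$, it follows that $c(\dot y^{\,\theta x})\neq c(\dot y^{\,x})$. So $j$ is odd, which contradicts $2j=0$ in $\Z/4$.
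\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:four}]
Work in $\mathcal M$ and let $D$ be any pair of sets of reals. For each vertex $y$ of $Y$ we have $D\in L[r]=L[\ell(y)]$. Let $m(y)$ be the first member of $D$ in the canonical well-ordering of $L[\ell(y)]$. Let $\beta$ be the set of functions $k:Y\to\Z/4$ such that along each edge $y\to y'$ we have
$$k(y')-k(y)=\begin{cases}0&\text{if }m(y')=m(y),\\1&\text{otherwise.}\end{cases}$$
Since $Y$ is a tree there are exactly four such functions, and $s(k)=k+1$ permutes them cyclically. Let $c(k)$ be $m(y)$ if $k(y)$ is even, and the other member of $D$ if $k(y)$ is odd. This does not change along an edge, so it does not depend on $y$. We have defined a four-cycle over $D$, uniformly in $D$. Writing each $k$ as $\pt(k,k)$ and taking every $\hat f$ to be the identity gives a definable construction.

Now suppose that $e$ is a name. Let $\rho$ be the interpretation with $\mathcal N=\{\pt(n,n):n\in\omega\}$ that corresponds to the pair $D(r)$. By lemma~\ref{lem:points}, $e(\rho)$ is built from the points $\pt(n,n)$. It has a template, so it lies in $V_{\omega+\omega}$. It is also definable from $D(r)$. Reading it as an ordinary four-cycle over $D(r)$ contradicts lemma~\ref{lem:popa}.
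\end{proof}

\section{Extensions and Conclusions}

{\bf Definite Descriptions.} Since all four-cycles over a pair are isomorphic, one might try to add an operator that names one. The rules proposed in \cite{M} are
$$\frac{\Gamma\vdash u=_\sigma w}{\Gamma\vdash\The(\sigma,u)\doteq\The(\sigma,w)}
\qquad
\frac{\Gamma\vdash u:\sigma}{\Gamma\vdash\The(\sigma,u):\sigma}
\qquad
\frac{\Gamma\vdash u:\sigma}{\Gamma\vdash\The(\sigma,u)=_\sigma u}.$$
The failure of splitting for $\cyc[\alpha]$ can be carried out inside the proof system, so no change of semantics can validate these rules. We take the Boolean rules to provide ordinary classical reasoning about a two-valued $\bool$.

\begin{theorem}\label{thm:the}
The rules in figures~3, 4 and~5 of \cite{M}, with classical reasoning and the three rules above, derive a contradiction in the empty context.
\end{theorem}

\begin{proof}
Let $\sigma[\alpha]$ be $\Sigma_{\beta:\sett}\,(\beta\to\beta)\times(\beta\to\alpha)$. In this proof $\circ$ is composition of functions. On $\bool\times\bool$ let $s_0(a,b)=(\neg a,\;a\;\mathrm{xor}\;b)$, a cycle of length four. For $p:\bij[\bool,\alpha]$ put $\bar p=p\circ\neg$ and
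$$u_p=(\bool\times\bool,\;(s_0,\;p\circ\pi_1)).$$
The bijection $s_0$ carries $u_p$ to $u_{\bar p}$, so the isomorphism rules give $u_p=_{\sigma[\alpha]}u_{\bar p}$. Write $(\beta_p,(s_p,c_p))$ for $\The(\sigma[\alpha],u_p)$. By the first rule its components for $p$ and $\bar p$ are absolutely equal.

In the context $\alpha:\sett$ we can now form the set $\tau[\alpha]\equiv\Sigma_{p:\bij[\bool,\alpha]}\,\beta_p$ and the functions
$$s(p,y)=(p,s_p(y)),\qquad c(p,y)=c_p(y),\qquad \iota(p,y)=(\bar p,y).$$
The absolute equalities show that $\iota$ is well typed, and that it is an involution that commutes with $s$ and preserves $c$. For $f:\bij[\bool,\alpha]$ put
$$C_f=\carrier(\bool,\alpha,f,(\lambda\,\alpha:\sett\;\;\tau[\alpha])),\qquad T_f=C_f\circ C_{\id}^{-1}.$$
Let $\Psi[\alpha,f]$ be the conjunction of the following equations, for all $z:\tau[\bool]$.
\begin{gather*}
T_f(s(z))=s(T_f(z)),\qquad T_f(\iota(z))=\iota(T_f(z)),\qquad c(T_f(z))=f(c(z)),\\
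\pi_1(T_f(z))=f\circ\pi_1(z),\qquad T_{f\circ\neg}(z)=T_f(T_\neg(z)).
\end{gather*}
Since $T_\id$ is the identity we can derive $\Psi[\bool,\id]$. The isomorphism rules show that $(\bool,\id)$ and $(\bool,\neg)$ are equal in the subclass of $\Sigma_{\alpha:\sett}\,\bool\to\alpha$ where the function is a bijection. Substitution of isomorphics then gives $\Psi[\bool,\neg]$.

The last equation of $\Psi[\bool,\neg]$ shows that $T_\neg$ is an involution. The others show that $h=\iota\circ T_\neg$ is an involution that commutes with $s$, changes the value of $c$, and preserves the set of pairs $(\id,y)$. By the third rule and substitution of isomorphics, that set is a four-cycle under $s$ and $c$. So on that set $h$ is an odd power of $s$, and $h\circ h$ is $s\circ s$, which is not the identity.
\end{proof}

{\bf Conclusions.} Under $V=\HOD$, and in finite contexts, Voldemort's theorem in the form of theorem~\ref{thm:vold} cannot be improved for standard classes: splitting and size are the only obstructions to naming. In every other universe one fixed first order type has canonical elements and no name. In the universe of theorem~\ref{thm:four}, even a definition in set theory does not give a name to a four-element structure. We do not know a simple set-theoretic principle equivalent to the statement that every class with a definable construction of small elements has a name.

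\appendix

\section{The properties of the model}

The aim is to make a labeled Cayley graph of a free group definable while keeping its symmetries. The vertices will be generic sequences. Edges and labels will be recorded by which branches of a generic tree are present in the model. The forcing is a variant of Stewart's forcing for a Kurepa tree (see \cite{JechTrees}), and the last step is McAloon's coding into the continuum function \cite{McAloon}. Standard facts about forcing can be found in \cite{Jech}.

{\bf The Forcing.} Work in $L$ and put $\lambda=\aleph_{\omega+1}$. Let $P$ be random forcing, which is ccc and has size $\aleph_1$. Let $F$ be the free group on $A\times\lambda$, and let $\pi:F\to A$ send the generator $(a,\xi)$ to $a$. A \emph{node} of height $\delta<\lambda$ is a tuple $(i,u,v,w)$ with $i\in\omega$ and $u,v,w\in2^\delta$. A condition of $Q$ consists of the following.
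\begin{itemize}
\item An ordinal $\delta<\lambda$ and a set $t$ of fewer than $\lambda$ nodes of height at most $\delta$, closed under restriction.
\item Nonempty sets $I\subseteq F$ and $J\subseteq\lambda$ of size less than $\lambda$.
\item Sequences $y_h$ and $z_{i,h,h',\xi}$ in $2^\delta$, for $i\in\omega$, $h,h'\in I$ and $\xi\in J$, such that each \emph{designated} node $(i,y_h,y_{h'},z_{i,h,h',\xi})$ belongs to $t$.
\end{itemize}
An extension may increase $\delta$, $I$ and $J$. It must extend the sequences and leave $t$ unchanged up to the old height.

The forcing $Q$ has size $\lambda$. A decreasing sequence of length less than $\lambda$ has a lower bound: take unions and, if the heights have no maximum, put only the designated nodes at the top. We call this the \emph{thin limit}. We can enlarge $I$ or $J$ at the same height by making each new index a copy of an old one. We can also increase the height by one, continuing the sequences with arbitrary bits. So a generic filter gives a tree $t$ of height $\lambda$ and pairwise distinct sequences $y_h$ and $z_{i,h,h',\xi}$ in $2^\lambda$, for all indexes. The group $F$ acts on $Q$ by left translation of the indexes $h$ and $h'$, leaving $t$ unchanged.

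Let $(r,H)$ be generic for $P\times Q$.

\begin{lemma}\label{lem:branches}
In $L[r,H]$, every branch of length $\lambda$ through $t$ is one of the designated branches $(i,y_h,y_{h'},z_{i,h,h',\xi})$.
\end{lemma}

\begin{proof}
The initial segments of a branch lie in $L$. Since $|P|<\lambda$, a single condition of $P$ in the generic filter decides cofinally many of them over $L[H]$. So the branch lies in $L[H]$.

Suppose that $q_0\in Q$ forces $\dot b$ to be a branch that is not designated. A condition mentions fewer than $\lambda$ indexes. By closure we can therefore choose $q_{n+1}$ extending $q_n$, of greater height, which forces that $\dot b$ differs below that height from every designated branch whose indexes are mentioned by $q_n$. The thin limit of the $q_n$ forces that $\dot b$ passes through none of its top nodes. This is a contradiction.
\end{proof}

{\bf The Intermediate Model.} Let $R(r)\subseteq\omega\times F\times F$ consist of
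\begin{itemize}
\item the triples $(0,h,hg)$ where $g$ is a free generator, and
\item the triples $(n+1,h,h)$ where bit $n$ of $\pi(h)^{-1}r$ is $1$.
\end{itemize}
Note that $R(\pi(k)r)=kR(r)$ for $k\in F$. The \emph{retained data} are $r$, the tree $t$, the family of all $y_h$, and the family of those $z_{i,h,h',\xi}$ with $(i,h,h')\in R(r)$. Let $\mathcal M_0$ be the model of ZFC constructible from the retained data, coded as a set of ordinals.

\begin{lemma}\label{lem:omit}
If $(i,h,h')\notin R(r)$ then $z_{i,h,h',\xi}\notin\mathcal M_0$.
\end{lemma}

\begin{proof}
Otherwise some $(p,q)$ forces that $(i,h,h')\notin R(\dot r)$, and that $z_{i,h,h',\xi}$ has a given position in the canonical well-ordering defined from the retained data. We may assume that $q$ mentions $h$, $h'$ and $\xi$, and also an index $\xi'\neq\xi$ that is a copy of $\xi$. Exchanging $z_{i,h,h',\xi}$ and $z_{i,h,h',\xi'}$ is an automorphism of the conditions below $q$. It fixes $q$ and does not change the retained data. So $(p,q)$ forces the two sequences to be equal, which is impossible.
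\end{proof}

{\bf The Final Model.} Since $|P\times Q|=\lambda$, the model $\mathcal M_0$ has the same cardinals as $L$ above $\lambda$ and satisfies GCH there. Let $(n_\xi)_{\xi<\lambda}$ be the first enumeration of the nodes in $L$, and put $\nu_\xi=\lambda^{+(\omega\cdot\xi+1)}$. We obtain $\mathcal M$ from $\mathcal M_0$ by the Easton product that adds $\nu_\xi^{++}$ Cohen subsets of $\nu_\xi$ for each $\xi$ with $n_\xi\in t$. This forcing is weakly homogeneous, is definable from $t$, and adds no sequences of length $\lambda$. In $\mathcal M$ we have $n_\xi\in t$ if and only if $2^{\nu_\xi}>\nu_\xi^+$.

\begin{proof}[Proof of (M1)]
All the forcings have size less than $\kappa$, so $\kappa$ stays inaccessible. By Easton's lemma $Q$ adds no sequences of length less than $\lambda$ to $L[r]$. In $L[r]$ each $V_{\omega+n}$ has size $\aleph_n<\lambda$. Hence $V_{\omega+\omega}$ is the same in $L[r]$, $\mathcal M_0$ and $\mathcal M$.
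\end{proof}

\begin{proof}[Proof of (M2)]
The tree $t$ is definable over $U$ from the continuum function. By lemmas~\ref{lem:branches} and~\ref{lem:omit}, its branches of length $\lambda$ in $\mathcal M$ are exactly the designated branches with $(i,h,h')\in R(r)$. The branches with $i=0$ define the set $Y=\{y_h:h\in F\}$ and the edges $y_h\to y_{hg}$. This is the Cayley graph of a free group, so it is an oriented tree. The branches with $i>0$ define the labeling $\ell(y_h)=\pi(h)^{-1}r$.
\end{proof}

\begin{proof}[Proof of (M3)]
By (M1) we have $C=\dot C^{\,r}$ for a term $\dot C$ of $P$. By the homogeneity of the last forcing, some formula $\psi$ defines $C$ in $\mathcal M_0$ from $D(r)$, $t$ and $\kappa$. Take $(p,q)$ in the generic filter forcing that $\psi$ defines $\dot C$ in this way.

Let $r'$ be random with $r',ar'\in p$. The index set $I$ of $q$ has size less than $\lambda$, so there is a generator $k=(a,\xi)$ with $k^{-1}I\cap I=\emptyset$. Adding each $k^{-1}h$ as a copy of $h\in I$ gives a common extension of $q$ and $k^{-1}q$. Let $H'$ be generic over $L[r']$ and contain this extension. Then $(r',H')$ and $(ar',kH')$ are both generic and both contain $(p,q)$. They give the same tree $t$ and the same pair $D(r')=D(ar')$. Since $R(ar')=kR(r')$, their retained data differ by translation by $k\in L$, so they also give the same model $\mathcal M_0$. Hence $\psi$ defines the same set for both, and $\dot C^{\,ar'}=\dot C^{\,r'}$.
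\end{proof}

\end{document}
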